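# DeCap: Maintaining Approximately Optimal Convex Regression Models under Any Number of Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data cleaning removes training samples one group after another, and the model has to follow. Existing incremental methods for logistic regression rely on curvature or on a small change in the model. We show that neither is needed to keep the training objective near its minimum.

Consider $n$ nonnegative, convex, Lipschitz losses on a compact convex subset of $\mathbb R^d$. Our randomized algorithm, DeCap, maintains a $(1+\varepsilon)$-approximate minimizer, down to a prescribed floor on the objective, under any adaptive sequence of deletions. Let $\Gamma$ be the factor by which the objective falls. When $n$ exceeds a fixed polynomial in $d$, $1/\varepsilon$ and the logarithms of the numerical parameters, the *entire sequence* costs $O(nd\log(2/\varepsilon)(1+\varepsilon^{-1}\log\Gamma))$ value and subgradient evaluations. We prove that this is optimal up to the factor $\log(2/\varepsilon)$ among bounds that do not depend on conditioning.

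The result covers logistic regression with $L_1$, $L_2$ or no regularization, and it exploits sparse data. The guarantee is amortized and for deletions only. Under the Orthogonal Vectors Hypothesis, both restrictions are necessary.

**Keywords:** data provenance, machine learning, deletion propagation

## 1 Introduction

A trained regression model is a view over its training set, and this paper studies the cost of maintaining that view under deletions. Wu, Tannen and Davidson [1] posed the problem for *data cleaning* and *interpretability*. Their system PrIU linearizes the training iterations, annotates them with provenance, and subtracts the contributions of the deleted samples.

Their analysis is perturbative. After $\Delta n$ of $n$ samples are removed, the error bound for logistic regression contains a term $O((\Delta n/n)^2)$, whose constant grows polynomially with the inverse of the $L_2$ regularization rate. They leave three issues for future work: $L_1$ regularization, a memory footprint that grows with the number of iterations, and a small speed-up on sparse data.

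A more basic question lies behind these. The samples most worth cleaning are those whose removal changes the model substantially, and then no expansion around the old model is reliable. *Is maintenance still cheaper than retraining when the model can move arbitrarily far?* For large $n$, we show that convexity alone makes it so.

**Connection to Provenance.** We keep the idea of annotating samples and zeroing out the annotations of deleted ones [1, 2]. Our annotation is a single number, which we call a *cap*. Caps are not used to reconstruct the new model. They certify that no substantially better model exists, and the certificate stays valid until the deleted caps exhaust a budget.

**Approach.** We draw mini-batches with probabilities proportional to the caps and fit a model to each. If no mini-batch can be fitted well, the current model is certified. Otherwise we obtain a *trial point*, evaluate every loss there, and raise the caps. After $O(d\log(2/\varepsilon))$ trial points, a suitable convex combination of them lowers our bound on the objective by a factor $1-\Omega(\varepsilon)$. Deletions only lower the objective, so they never invalidate a trial point.

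**Challenges.** Logistic regression has no small coresets in general [3], so a mini-batch cannot represent the objective everywhere. Every trial point may have enormous loss on a few unsampled points, and an ordinary average inherits these losses. We prove that every long enough sequence of points has an *ordered center*. This is a convex combination from which any few points can be dropped while barely increasing the weights of later points. Each sample can then drop the trial points that are bad for it.

**Contributions.** We prove the following for the model of Section 3.

1. Any adaptive sequence of deletions can be processed with $O(d\log(2/\varepsilon)(1+\varepsilon^{-1}\log\Gamma))$ passes over the data, plus a number of evaluations that is sublinear for large $n$ (Theorem 3). Conditioning enters only the latter term, and only polylogarithmically.
2. For linear and logistic regression with $L_1$, $L_2$ or no regularization, over a ball and with polynomially bounded parameters, the total time is $\tilde O(d\cdot\mathrm{nnz}(X)/\varepsilon)+\mathrm{poly}(d,1/\varepsilon,\log n)$ (Corollary 4).
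3. Every algorithm needs $\Omega(nd\,\varepsilon^{-1}\log\Gamma)$ evaluations on some badly conditioned instances, even if it knows the deletions in advance (Theorem 5).
4. Under the Orthogonal Vectors Hypothesis, logistic regression admits no comparable bound for re-insertions, worst-case update time, or independent what-if queries (Proposition 6).

Section 2 reviews related work and Section 3 fixes the model. Section 4 develops the annotated iteration, Section 5 turns it into an algorithm, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2 Related work

*Incremental model maintenance.* PrIU [1] and DeltaGrad [4] correct a cached training trajectory under strong convexity. Least squares can be maintained exactly in $O(d^2)$ time per update. Jiang, Peng and Weinstein [5] give faster approximations under insertions, together with conditional lower bounds. For general convex losses under deletions, with relative error and no polynomial dependence on conditioning, we know of no earlier bound better than solving the problem again after each deletion.

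*Unlearning and data attribution.* Guarantees for Newton-type updates [6, 7] assume global or local curvature. Other methods [8, 9] give additive errors that scale with the Lipschitz constant and the size of the domain. Gunn [10] treats deep networks under a stability assumption. These works pursue goals that we do not, namely indistinguishability from retraining or answers to independent what-if queries.

*Reweighting and dynamic algorithms.* Our loop of sampling, solving and reweighting comes from Clarkson's algorithm for linear programming [11]. Bernstein, Probst Gutenberg and Saranurak [12] keep growing weights across deletions in graph problems. Bhattacharya, Kiss and Saranurak [13] observe that multiplicative-weight steps remain valid under monotone updates. They maintain packing and covering programs, and prove hardness results analogous to our Proposition 6. Our main new ingredient is the ordered center, which makes such a loop work for sums of arbitrary convex losses.

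*Geometry and oracle complexity.* The ordered center is related to Tverberg's theorem [14], which gives a similar statement with $1/\varepsilon$ in place of $\log(1/\varepsilon)$. Our volume argument is a zonotope analogue of the determinant argument for online leverage scores [15]. Theorem 5 uses the familiar device of a chain of hidden components, as in the finite-sum lower bounds of [16].

## 3 Preliminaries

Let $W\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $D$. Sample $i\in[n]$ has a convex $L$-Lipschitz loss $f_i:W\to[0,\infty)$. For $S\subseteq[n]$, put
$$F_S(w)=\sum_{i\in S}f_i(w),\qquad \mathrm{OPT}(S)=\min_{w\in W}F_S(w).$$
For example, binary logistic regression has
$$f_i(w)=\ln\big(1+e^{-y_ix_i^\top w}\big)+\lambda_1\|w\|_1+\tfrac{\lambda_2}{2}\|w\|_2^2,\qquad \lambda_1,\lambda_2\ge0. \tag{1}$$
With $\lambda_1=0$, the function $F_S/|S|$ is the objective of [1].

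Fix $\varepsilon\in(0,1]$ and a floor $\eta>0$. A model $w\in W$ is **accurate** for $S$ if
$$F_S(w)\le\max\{(1+\varepsilon)\,\mathrm{OPT}(S),\ \eta\}.$$

Initially $S=[n]$, with $n\ge2$. An adversary deletes samples one at a time, and the algorithm must hold an accurate model initially and after every deletion. A subset is removed by deleting its members in turn. The adversary may see all past outputs and all past random choices of the algorithm.

The algorithm receives an arbitrary starting point $w_0\in W$. Let $T_0=F_{[n]}(w_0)$. We assume $T_0>\eta$, since otherwise $w_0$ is always accurate. Let $S_{\rm end}$ be the final set and $\delta\in(0,1/2]$ the allowed failure probability. Define
$$\Gamma=\frac{T_0}{\max\{\eta,\mathrm{OPT}(S_{\rm end})\}},\qquad H=\ln\frac{n(LD+T_0)}{\delta\eta}.$$
For (1) with $w_0=0$, we have $\Gamma\le n$ whenever the final data are not linearly separable, because then $\mathrm{OPT}(S_{\rm end})\ge\ln 2$.

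An **oracle call** returns the value and a subgradient of one $f_i$ at one point of $W$. A **pass** evaluates all remaining losses at one point. Running times count real arithmetic operations, including $\exp$ and $\ln$, and assume that $W$ is a Euclidean ball centered at $0$.

## 4 Iteration model

We first describe the annotations and the geometric tool. We then show that the annotated iteration makes progress, and that sampling certifies accuracy. An integer $\Lambda\ge1$ trades passes against mini-batch size. Set
$$\alpha=\frac1{\lceil18/\varepsilon\rceil},\qquad N=\lceil3\Lambda(d+1)\ln(1/\alpha)\rceil,\qquad K=\max\{n^{1/\Lambda},\,N/\alpha\}.$$

### 4.1 Cap annotations

The computation is divided into *epochs*. Each epoch has a target $T$, which is an upper bound on the objective of the current model. At its start, every remaining sample gets the cap $c_i=T/n$. The *capped objective* is
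$$G(w)=\sum_{i\in S}\min\{f_i(w),Kc_i\}.$$
A trial point $w$ is **admissible** if $G(w)\le(1-3\alpha)T$ for the current set and caps. Processing it means making one pass and applying the update rule
$$c_i\leftarrow c_i+\min\{f_i(w),Kc_i\}\qquad(i\in S). \tag{2}$$
An epoch processes at most $N$ admissible points. The total cap granted during the epoch, including caps of samples deleted later, is therefore at most
$$C=(N+1)T.$$

### 4.2 Ordered centers

**Lemma 1 (Ordered center).** *For every sequence $w_1,\dots,w_N\in\mathbb R^d$ there is a probability vector $\theta$ such that $z=\sum_r\theta_rw_r$ has the following property. For every nonempty $J\subseteq[N]$ with $|J|\le\Lambda$, there is a probability vector $\theta'$ with*
$$z=\sum_r\theta'_rw_r,\qquad \theta'_r=0\ \text{ for } r\in J,\qquad \theta'_r\le(1+\alpha)\theta_r\ \text{ for } r>\max J.$$
*Such a $\theta$ is given by a linear program with $O(N^2)$ variables and constraints.*

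We call $z$ an ordered center. It depends only on the points, so computing it needs no access to the data.

### 4.3 Convergence analysis

**Theorem 1 (Progress).** *Suppose that an epoch processes admissible points $w_1,\dots,w_N$, with arbitrary deletions in between. Let $z$ be an ordered center of these points and $S$ the set remaining at the end. Then $F_S(z)\le(1-\alpha)T$.*

The hypothesis concerns only capped losses, while the conclusion concerns the true objective. The values $F_S(w_r)$ may all be arbitrarily large.

### 4.4 Accuracy analysis

A *draw* returns $i\in S$ with probability $c_i/C$, and returns nothing with the remaining probability. A mini-batch $\mathcal B$ is the multiset obtained from $B$ independent draws. Its objective is the convex function
$$\tilde F_{\mathcal B}(w)=\frac CB\sum_{i\in\mathcal B}\frac{f_i(w)}{c_i}.$$

**Theorem 2 (Sampling).** *Fix a state of an epoch with $T>\eta$.*

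*(a) Let $0<\delta'<1$ and*
$$B\ge\frac{4(N+1)K}{\alpha^2}\left(d\ln\Big(1+\frac{2(N+1)nLD}{\alpha\eta}\Big)+\ln\frac1{\delta'}\right). \tag{3}$$
*With probability at least $1-\delta'$, every $w\in W$ with $\tilde F_{\mathcal B}(w)\le(1-6\alpha)T$ is admissible.*

*(b) Call the state* safe *if $\Pr[\min_W\tilde F_{\mathcal B}>(1-7\alpha)T]\ge1-\alpha$. In a safe state, every $R\subseteq S$ with $\sum_{i\in R}c_i\le\alpha C/B$ satisfies $(1+\varepsilon)\,\mathrm{OPT}(S\setminus R)\ge T$.*

Part (b) holds for all $R$ simultaneously, so the adversary gains nothing from seeing the mini-batches.

## 5 Implementation

### 5.1 DeCap: General convex losses

Put
$$M=n+1+N\lceil1+\alpha^{-1}\ln(T_0/\eta)\rceil,\qquad m=\lceil\alpha^{-1}\ln(2M/\delta)\rceil.$$
Let $B$ be the least integer satisfying (3) with $\delta'=\delta/(2Mm)$. The maintained model is $\hat w$.

> **Initialize.** Set $\hat w=w_0$ and $T=T_0$. Start an epoch and call Refresh.
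>
> **Delete$(i)$.** Remove $i$ from $S$ and add $c_i$ to a counter *spent*. If *spent* $>\alpha C/B$, call Refresh.
>
> **Refresh.** While $T>\eta$, repeat the following steps.
> 1. *Test.* Draw $m$ fresh mini-batches and minimize each objective to additive error $\alpha T$.
> 2. If all $m$ values found exceed $(1-6\alpha)T$, the test *certifies*. Set *spent* $=0$ and return.
> 3. Otherwise, take a point found with value at most $(1-6\alpha)T$ and make a pass there. Abort if it is not admissible. If it is, record it and apply (2).
> 4. If $N$ points are recorded, replace $\hat w$ by their ordered center and $T$ by $(1-\alpha)T$. Discard the points and start a new epoch.

**Time complexity.** We keep the caps in a binary tree of partial sums, rebuilt in $O(n)$ time after each pass. A draw takes $O(\log n)$ time, and so does a deletion that does not call Refresh.

**Space complexity.** Beyond the data, DeCap stores $O(1)$ numbers per sample, $N$ trial points, one mini-batch, and the workspace of its solvers. It stores no training trajectory.

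**Theorem 3 (Main theorem).** *In the model of Section 3, with probability at least $1-\delta$, DeCap does not abort and holds an accurate model initially and after every deletion. Over the whole sequence, including the initial training, it makes*
$$O\big(\Lambda d\log(2/\varepsilon)\,(1+\varepsilon^{-1}\ln\Gamma)\big)$$
*passes and $n^{2/\Lambda}\,\mathrm{poly}(d,\Lambda,1/\varepsilon,H)$ further oracle calls. In particular, with $\Lambda=3$ the total number of oracle calls is*
$$O\big(nd\log(2/\varepsilon)\,(1+\varepsilon^{-1}\ln\Gamma)\big)+n^{2/3}\,\mathrm{poly}(d,1/\varepsilon,H).$$

For fixed $\varepsilon$ and large $n$, any number of deletions therefore costs $O(nd)$ oracle calls for each halving of the objective.

### 5.2 DeCap: Linear and logistic regression

Let $X$ be the feature matrix. We count at least one entry per row in $\mathrm{nnz}(X)$.

**Corollary 4.** *Consider linear models with squared, absolute, hinge or logistic loss, and with $L_1$, $L_2$ or no regularization, over a ball centered at $0$. Suppose that $L,D,T_0,1/\eta,1/\delta\le n^{O(1)}$. With $\Lambda=\lceil\log_2n\rceil$, DeCap processes any deletion sequence in total time*
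$$O\big(\varepsilon^{-1}\log(2/\varepsilon)\;d\cdot\mathrm{nnz}(X)\log^2n\big)+\mathrm{poly}(d,1/\varepsilon,\log n).$$
*For multinomial logistic regression with $d$ parameters in total, the first term is multiplied by the number of classes.*

*For (1), let $p_i$ and $p_i^*$ be the label distributions predicted for sample $i$ by an accurate model and by an exact minimizer. Then, for nonempty $S$,*
$$\frac1{|S|}\sum_{i\in S}\mathrm{KL}(p_i^*\,\|\,p_i)\le\max\{\varepsilon\ln2,\ \eta/|S|\}.$$

**Discussion.** For large $n$, amortized over $\Omega(n)$ deletions, the cost is $\tilde O(d^2/\varepsilon)$ per deletion on dense data. Up to $1/\varepsilon$ and logarithms, this is the cost of a rank-one update for least squares. With $\nu$ nonzeros per row it becomes $\tilde O(d\nu/\varepsilon)$.

## 6 Lower bounds

We assess the algorithm through two questions.

**(Q1) Can the number of evaluations be reduced?**

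**Theorem 5.** *Let $d\ge5$, $\varepsilon\in(0,1]$, $P\ge1$ an integer, and $n\ge\max\{64,2P+2\}$. There is a distribution over instances with*
$$\Gamma\le(1+4\varepsilon)^P,\qquad H=O(Pd\log(nd/\varepsilon))\ \text{ for }\delta=1/3,$$
*and a fixed sequence of $P-1$ deletions, with the following property. Every randomized algorithm whose model is accurate with probability at least $2/3$ at each step makes $\Omega(ndP)$ oracle calls in expectation.*

Here $P\ge(\ln\Gamma)/(4\varepsilon)$. When $n$ exceeds a fixed polynomial in $dP/\varepsilon$, Theorem 3 gives $O(ndP\log(2/\varepsilon))$ on these instances. The bounds thus match up to $\log(2/\varepsilon)$, and up to a constant when $\varepsilon$ is fixed.

**(Q2) Are amortization and the restriction to deletions necessary?**

The Orthogonal Vectors Hypothesis (OVH) concerns two sets of $n$ vectors in $\{0,1\}^k$. It states that no randomized algorithm decides in time $n^{2-c}\mathrm{poly}(k)$, for a constant $c>0$, whether some pair with one vector from each set is orthogonal. It follows from the randomized Strong Exponential Time Hypothesis [17].

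**Proposition 6.** *Assume OVH. Consider unregularized logistic regression with $\varepsilon=1$, $\eta=1/10$, and polynomially bounded features and radius. For no constant $c>0$ is there an algorithm with polynomial preprocessing that provides accurate models in time $n^{1-c}\mathrm{poly}(d)$ in any of these senses:*

1. *per query, where each query removes at most $d$ samples from the original data;*
2. *per deletion, in the worst case;*
3. *amortized per update, when deleted samples may be re-inserted.*

This separates the two scenarios studied in [1]. In the worst case, cumulative cleaning admits fast maintenance, while probing many different subsets of the same data does not.

**Limitations.** The results are asymptotic, and we report no experiments. The additive polynomial is large: about $d^7\varepsilon^{-9}$ oracle calls for $\Lambda=\lceil\log_2n\rceil$, ignoring logarithms. The instances of Theorem 5 have exponentially large $LD/\eta$, so that theorem does not exclude a better dependence on $d$ for moderately conditioned or structured losses. Finally, an accurate model may still depend on deleted samples, so DeCap gives no privacy guarantee.

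## 7 Conclusions

On sufficiently large datasets, a near-optimal convex model can be maintained under arbitrary deletions without smoothness, regularization or stability. The number of passes depends on the dimension, the accuracy and the decrease of the objective, and not otherwise on the number of deletions. It remains open whether the factor $\log(2/\varepsilon)$ is necessary, and how far the additive polynomial can be reduced.

## A Appendix

### A.1 Notations

We write $a_+=\max\{a,0\}$ and $[-y,y]$ for the segment joining $-y$ and $y$. Sums of sets are Minkowski sums. The support function of $\sum_r\kappa_r[-y_r,y_r]$, for $\kappa_r\ge0$, is $x\mapsto\sum_r\kappa_r|\langle x,y_r\rangle|$.

### A.2 Proof preliminaries

We use three standard facts.

**Minimax.** If $\Psi(\theta,y)$ is continuous on a product of compact convex sets, linear in $\theta$ and concave in $y$, then $\min_\theta\max_y\Psi=\max_y\min_\theta\Psi$.

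**Chernoff bound.** If $Y$ is a sum of independent $[0,1]$-valued variables and $0<\alpha<1$, then $\Pr[Y\le(1-\alpha)\mathbb EY]\le\exp(-\alpha^2\,\mathbb EY/2)$.

**Cutting planes** [18, Chapter 2]. A convex $L'$-Lipschitz function on $W$ can be minimized to additive error $\xi$ with $O(d\log(2+L'D/\xi))$ value and subgradient evaluations. On a ball, the ellipsoid method needs $O(d^2\log(2+L'D/\xi))$ steps, each with one evaluation and $O(d^2)$ arithmetic operations.

### A.3 Main results and proofs

**Proof of Lemma 1.** Put $\bar w_r=(w_r,1)\in\mathbb R^{d+1}$, $\rho=1/(2\Lambda)$ and $\gamma=\alpha\rho$. For $r\in[N]$ and $0\le s\le N$, let $\kappa_{rs}=\rho$ if $s<r$, and $\kappa_{rs}=\gamma$ if $s\ge r$. Consider the linear program that asks for a probability vector $\theta$ and numbers $b_{rs}$ with
$$\theta_r\bar w_r=\sum_{s=1}^Nb_{rs}\bar w_s,\qquad|b_{rs}|\le\kappa_{rs}\theta_s\qquad(r,s\in[N]). \tag{4}$$

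*Step 1: (4) is feasible.* Suppose not. For $y_1,\dots,y_N$ in the unit ball of $\mathbb R^{d+1}$, define
$$\Psi(\theta,y)=\sum_r\Big(\theta_r\langle\bar w_r,y_r\rangle-\sum_s\kappa_{rs}\theta_s|\langle\bar w_s,y_r\rangle|\Big).$$
For each $\theta$, some $\theta_r\bar w_r$ lies outside $\sum_s\kappa_{rs}\theta_s[-\bar w_s,\bar w_s]$. Choosing $y_r$ to separate them, and the other vectors zero, gives $\Psi>0$. By compactness and minimax, a single $y$ has $\Psi(\theta,y)>0$ for all $\theta$. Taking $\theta$ to be the $s$th unit vector gives
$$\langle\bar w_s,y_s\rangle>\sum_r\kappa_{rs}|\langle\bar w_s,y_r\rangle|\qquad(s\in[N]). \tag{5}$$

Let $Z_s=\sum_r\kappa_{rs}[-y_r,y_r]$. By (5), $y_s\notin Z_s$. Moreover,
$$Z_{s-1}=Z_s+(\rho-\gamma)[-y_s,y_s],\qquad Z_0=\alpha^{-1}Z_N.$$
Measure volume in the span of the $y_r$, which has dimension between $1$ and $d+1$. All the $Z_s$ have positive volume there.

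Since $Z_s$ is symmetric and convex and omits $y_s$, each of its chords parallel to $y_s$ has length less than $2\|y_s\|$. Adding the segment lengthens each such chord by $2(\rho-\gamma)\|y_s\|$. By Fubini's theorem, $\operatorname{vol}Z_{s-1}\ge(1+\rho-\gamma)\operatorname{vol}Z_s$. Hence
$$N\ln(1+\rho-\gamma)\le(d+1)\ln(1/\alpha).$$
Now $0.45/\Lambda\le\rho-\gamma\le1/2$, and $\ln(1+x)\ge0.8x$ on $[0,1/2]$. The left side is therefore at least $0.36N/\Lambda\ge1.08(d+1)\ln(1/\alpha)$, a contradiction.

*Step 2: dropping $J$.* Take a solution of (4), and write $b_{rs}=\beta_{rs}\theta_s$ with $|\beta_{rs}|\le\kappa_{rs}$. The map
$$t\mapsto\Big(1+\sum_{r\in J}t_r\beta_{rs}\Big)_{s\in J}$$
is a $\frac12$-contraction of $\mathbb R^J$ in the maximum norm. It has a fixed point $t$, and $\|t\|_\infty\le2$. Set $t_s=0$ for $s\notin J$, and define
$$\theta'_s=\theta_s\Big(1+\sum_{r\in J}t_r\beta_{rs}-t_s\Big).$$
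By (4), $\sum_s\theta'_s\bar w_s=\sum_s\theta_s\bar w_s$. Thus $\theta'$ sums to one and represents $z$. It vanishes on $J$ by the choice of $t$.

For $s\notin J$, we have $|\sum_{r\in J}t_r\beta_{rs}|\le2\Lambda\rho=1$, so $\theta'_s\ge0$. For $s>\max J$, the same quantity is at most $2\Lambda\gamma=\alpha$. ∎

**Proof of Theorem 1.** Every $i\in S$ was present throughout the epoch. Let $c_{ir}$ be its cap just before $w_r$ is processed, and let $u_{ir}=\min\{f_i(w_r),Kc_{ir}\}$. By (2) and admissibility,
$$c_{ir}=\frac Tn+\sum_{s<r}u_{is},\qquad\sum_{i\in S}u_{ir}\le(1-3\alpha)T. \tag{6}$$

Let $J_i=\{r:f_i(w_r)>Kc_{ir}\}$. In each round of $J_i$ the cap is multiplied by $1+K$. If $r$ is the $h$th element of $J_i$, then $K^hT/n\le Kc_{ir}=u_{ir}<T$. Since $K^\Lambda\ge n$, this gives $|J_i|\le\Lambda$.

If $J_i$ is empty, convexity gives $f_i(z)\le\sum_r\theta_ru_{ir}$. Otherwise, let $j=\max J_i$ and take $\theta'$ from Lemma 1 for $J=J_i$. We have $f_i(w_r)=u_{ir}$ on the support of $\theta'$, so
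$$f_i(z)\le\sum_r\theta'_ru_{ir}\le\sum_{r<j}u_{ir}+(1+\alpha)\sum_{r>j}\theta_ru_{ir}.$$
The first sum on the right is at most $c_{ij}=u_{ij}/K$. In both cases, therefore,
$$f_i(z)\le\sum_r\Big((1+\alpha)\theta_r+\frac1K\Big)u_{ir}.$$
Summing over $i$, and using (6) and $N/K\le\alpha$, gives
$$F_S(z)\le(1+2\alpha)(1-3\alpha)T\le(1-\alpha)T.\qquad∎$$

**Proof of Theorem 2.** (a) Define
$$\tilde G(w)=\frac CB\sum_{i\in\mathcal B}\min\{f_i(w)/c_i,\,K\}\le\tilde F_{\mathcal B}(w).$$
Its expectation is $G(w)$. Since $c_i\ge T/n$, both $G$ and $\tilde G$ are $L'$-Lipschitz with $L'=(N+1)nL$. Fix an $(\alpha T/L')$-net of $W$ with at most $(1+2L'D/(\alpha T))^d$ points.

Suppose that $\tilde F_{\mathcal B}(w)\le(1-6\alpha)T$ but $G(w)>(1-3\alpha)T$. The nearest net point $v$ then satisfies
$$G(v)>(1-4\alpha)T\ge T/2,\qquad\tilde G(v)\le(1-5\alpha)T\le(1-\alpha)G(v).$$
For fixed $v$, the quantity $B\tilde G(v)/(CK)$ is a sum of $B$ independent $[0,1]$-valued variables. By the Chernoff bound, the displayed event has probability at most $\exp(-\alpha^2B/(4(N+1)K))$. A union bound over the net, with (3) and $T>\eta$, proves (a).

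(b) The mini-batch meets $R$ with probability at most $B\sum_{i\in R}c_i/C\le\alpha$. So with probability at least $1-2\alpha$, it avoids $R$ and has minimum above $(1-7\alpha)T$.

Let $w^*$ minimize $F_{S\setminus R}$, and put
$$Y=\frac CB\sum_{i\in\mathcal B,\ i\notin R}\frac{f_i(w^*)}{c_i}\ge0.$$
On the event above, $Y=\tilde F_{\mathcal B}(w^*)>(1-7\alpha)T$. Therefore
$$\mathrm{OPT}(S\setminus R)=\mathbb EY\ge(1-2\alpha)(1-7\alpha)T\ge(1-\varepsilon/2)T\ge\frac{T}{1+\varepsilon}.\qquad∎$$

**Proof of Theorem 3.**

*Invariant.* We always have $F_S(\hat w)\le T$. This holds initially. Deletions preserve it because the losses are nonnegative. Step 4 preserves it by Theorem 1, since only admissible points are recorded.

*Passes.* An epoch that performs a test has $T>\eta$ and $T\ge\mathrm{OPT}(S)\ge\mathrm{OPT}(S_{\rm end})$. Successive targets decrease by the factor $1-\alpha$, so there are at most $1+\alpha^{-1}\ln\Gamma$ such epochs. Each makes at most $N$ passes. One more pass computes $T_0$.

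*Correctness.* Between a certifying test and the next test there is a deletion. Hence at most $n+1$ tests certify, and there are at most $M$ tests in total.

Condition on the history before a test. By Theorem 2(a), the test causes an abort with probability at most $m\delta'=\delta/(2M)$. If it certifies, then all $m$ mini-batches have minimum above $(1-7\alpha)T$. In an unsafe state this has probability at most $(1-\alpha)^m\le\delta/(2M)$. So with probability at least $1-\delta$, there is no abort and every certified state is safe.

Assume this event. Whenever initialization or a deletion finishes, one of two cases holds. Either $T\le\eta$, and $\hat w$ is accurate by the invariant. Or the caps deleted since the last certification sum to at most $\alpha C/B$, and Theorem 2(b) gives $F_S(\hat w)\le T\le(1+\varepsilon)\mathrm{OPT}(S)$.

*Further oracle calls.* Between a certifying test and the next test, caps of total size more than $\alpha C/B$ are deleted. An epoch grants at most $C$, so it performs at most $N+B/\alpha+1$ tests.

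Each test solves $m$ problems. Each problem has at most $B$ terms, Lipschitz constant at most $(N+1)nL$, and tolerance at least $\alpha\eta$. By the cutting-plane bound, and since $\ln\Gamma\le H$, the total number of calls is $B^2\,\mathrm{poly}(d,\Lambda,1/\varepsilon,H)$. Finally, $B\le n^{1/\Lambda}\,\mathrm{poly}(d,\Lambda,1/\varepsilon,H)$. ∎

**Proof of Corollary 4.** Here $n^{1/\Lambda}\le2$ and $H=O(\log n)$. A pass computes $Xw$, evaluates the regularizer once, and updates the caps. This takes $O(\mathrm{nnz}(X)+d)$ time, with one product per class in the multinomial case.

Solve the mini-batch problems by the ellipsoid method to error $\alpha T/2$. Then round each coordinate toward zero to a multiple of $2^{-b}D$. For a suitable $b=O(\log(nd/\varepsilon))$, this stays in $W$ and adds error at most $\alpha T/2$. After scaling the points by $1/D$, program (4) has rational data of size $\mathrm{poly}(d,1/\varepsilon,\log n)$ and is solved in polynomial time. Theorem 3 now gives the time bound.

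For the last claim, write $F_S=\ell+g$, where $\ell$ is the logistic part and $g$ is the regularizer. Let $w^*$ be a minimizer. Optimality gives $\langle\nabla\ell(w^*),w-w^*\rangle+g(w)-g(w^*)\ge0$ for all $w\in W$. Hence
$$F_S(w)-F_S(w^*)\ge\ell(w)-\ell(w^*)-\langle\nabla\ell(w^*),w-w^*\rangle=\sum_{i\in S}\mathrm{KL}(p_i^*\,\|\,p_i).$$
The equality is the standard formula for the Bregman divergence of $a\mapsto\ln(1+e^a)$. For accurate $w$, the left side is at most $\max\{\varepsilon\,\mathrm{OPT}(S),\eta\}$, and $\mathrm{OPT}(S)\le F_S(0)=|S|\ln2$. ∎

**Proof of Theorem 5.**

*Step 1: the instance.* Set
$$k=\lfloor(d-3)/2\rfloor\ge d/6,\qquad Q=nk^2,\qquad A=Q^2,$$
$$\tau_a=\big(2(3A)^{k+1}\big)^a,\qquad r_a=(1+4\varepsilon)^{-a},\qquad\eta=\frac{r_P}{4\varepsilon}.$$
Write $w=(t,v_0,\dots,v_k)$ with blocks $v_j\in\mathbb R^2$, and let
$$W=\{w:\|v_j\|\le t\le\tau_P\text{ for all }j\}.$$
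If $d$ is even, add an unused coordinate in $[0,1]$. Take $w_0=0$.

For $\sigma\in[Q]$, let $e_\sigma$ be the unit vector at angle $2\pi\sigma/Q$. Say that block $j$ *shows* $\sigma$ if $t-\langle e_\sigma,v_j\rangle<2t/A$. A block shows at most one value, because for $\sigma\ne\sigma'$,
$$\langle e_\sigma+e_{\sigma'},v_j\rangle\le2t\cos(\pi/Q)\le2t(1-2/A).$$

For each stage $a\in[P]$, put $\sigma_{a,0}=a$ and choose secrets $\sigma_{a,1},\dots,\sigma_{a,k}$ independently and uniformly from $[Q]$. Define
$$\Delta_{a,j}=t-\langle e_{\sigma_{a,j}},v_j\rangle\in[0,2t].$$
There are $P+1$ public samples. One has the constant loss $\eta$, and the others have losses
$$g_a=r_a(1-t/\tau_a)_++\varepsilon^{-1}(\Delta_{a,0}-2\tau_{a-1})_+.$$
For $a\in[P]$ and $j\in[k]$, define the hidden term
$$h_{a,j}=\varepsilon^{-1}\big(\Delta_{a,j}-A\Delta_{a,j-1}-A\Delta_{a,0}-2\tau_{a-1}\big)_+.$$
Assign it to an independent uniform location $\pi(a,j)$ among the other $n'=n-P-1\ge n/2$ samples. The loss of such a sample is the sum of the terms assigned to it.

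We call the terms with coefficient $\varepsilon^{-1}$ *penalties*. The oracle uses subgradient zero for any hinge whose argument is nonpositive. By construction,
$$h_{a,j}(w)>0\ \Longrightarrow\ \text{block $0$ shows $a$, and block $j-1$ shows $\sigma_{a,j-1}$.} \tag{7}$$

The adversary deletes $g_1,\dots,g_{P-1}$ in order. Let $S_a$ be the set after $a-1$ deletions. Backward induction gives $\eta+\sum_{b>a}r_b=r_a/(4\varepsilon)$ for $0\le a\le P$. Thus $T_0=1/(4\varepsilon)$ and $\Gamma\le T_0/\eta=(1+4\varepsilon)^P$. Also $L=O(PkA/\varepsilon)$ and $D=O(\sqrt k\,\tau_P)$, which gives the bound on $H$.

*Step 2: an accurate model for $S_a$ shows $\sigma_{a,k}$ in block $k$.* Define the nonincreasing function
$$\varphi(t)=\eta+\sum_{b>a}r_b(1-t/\tau_b)_+\le\frac{r_a}{4\varepsilon}.$$
Consider the point with $t=\tau_a$ and $v_j=\tau_ae_{\sigma_{a,j}}$. The penalties of stage $a$ vanish there because all $\Delta_{a,j}$ are zero. The hidden terms of other stages vanish by (7). The penalty in $g_b$ vanishes for $b>a$ because $2t\le2\tau_{b-1}$. Hence $\eta\le\mathrm{OPT}(S_a)\le\varphi(\tau_a)$.

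An accurate $w$ therefore satisfies
$$F_{S_a}(w)\le\varphi(\tau_a)+r_a/4\le1/\varepsilon.$$
If $t\le\tau_a/2$, the objective would be at least $\varphi(\tau_a)+r_a/2$. So $t>\tau_a/2$. Furthermore, the argument of each remaining penalty is at most $1\le\tau_{a-1}$, which gives
$$\Delta_{a,0}\le3\tau_{a-1},\qquad\Delta_{a,j}\le A\Delta_{a,j-1}+A\Delta_{a,0}+3\tau_{a-1}.$$
By induction, $\Delta_{a,j}\le3\tau_{a-1}(3A)^j$. In particular, $\Delta_{a,k}\le\tau_a/(2A)<2t/A$, as claimed.

*Step 3: finding $\sigma_{a,k}$ is expensive.* Fix $a$, and condition on the algorithm's coins and on the randomness of all other stages. An *$a$-query* is a call to a non-public sample at a point whose block $0$ shows $a$. By (7), the answers to all other calls do not depend on the randomness of stage $a$. Let $q=\lfloor kn'/64\rfloor$.

Consider a simulated oracle with a pointer $j$, initially $1$. On an $a$-query to sample $i$, it does the following.

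1. While $j\le k$ and $\pi(a,j)=i$, it discloses $\sigma_{a,j}$ and increments $j$.
2. It answers as if the terms $h_{a,l}$ with $l\ge j$ were absent.

After the first step, $h_{a,j}$ (if $j\le k$) is not located at $i$. By (7), the simulated answer can therefore be wrong only if some block shows its undisclosed secret. In the simulated run, undisclosed secrets are uniform and independent of the history. So the real and simulated runs differ within the first $q$ $a$-queries with probability at most $qk/Q$. Likewise, the simulated output shows an undisclosed $\sigma_{a,k}$ with probability at most $1/Q$.

Let $X_j$ be the number of further $a$-queries needed to move the pointer past $j$ once it has reached $j$, with $X_j=\infty$ if this never happens. When the pointer reaches $j$, the location $\pi(a,j)$ is still uniform, and the run does not depend on it until it is hit. Hence
$$\Pr[X_j\le n'/16-1]\le1/16.$$
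By Markov's inequality, with probability at least $7/8$, more than $k/2$ of the $X_j$ exceed $n'/16-1\ge n'/32$. In that case $\sigma_{a,k}$ is not disclosed within $q$ $a$-queries.

Consequently, the real run outputs an accurate model for $S_a$ after at most $q$ $a$-queries with probability at most
$$\frac18+\frac{qk+1}{Q}<\frac13.$$
Now remove the conditioning. The algorithm succeeds with probability at least $2/3$, so with probability at least $1/3$ it makes at least $q+1\ge kn'/64$ $a$-queries. A call is an $a$-query for at most one $a$. The expected total is therefore at least $Pkn'/192=\Omega(ndP)$. ∎

**Proof of Proposition 6.** Let $U\subseteq\{0,1\}^k$, $n=|U|+k+1$, $\kappa=2n(k+1)$ and $h=\ln(20n)$. Write $w=(v,z)\in\mathbb R^k\times\mathbb R$, and let $W$ be the ball of radius $(k+2)^2h$. Create logistic samples whose margins $y_ix_i^\top w$ are
$$\kappa(\langle u,v\rangle-z)\quad(u\in U),\qquad-\kappa v_j\quad(j\in[k]),\qquad z.$$
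Given $q\in\{0,1\}^k$, delete the samples of the second kind with $q_j=1$.

Suppose that some $u\in U$ is orthogonal to $q$. An accurate model has objective at most $2n\ln2<2n$, so every remaining margin exceeds $-2n$. Thus $v_j<1/(k+1)$ on the support of $u$, and $z<\langle u,v\rangle+1/(k+1)\le1$.

Suppose instead that no $u$ is orthogonal to $q$. Take $z=h$, with $v_j=-h$ where $q_j=0$ and $v_j=(k+2)h$ elsewhere. Every remaining margin is at least $h$, so $\mathrm{OPT}\le ne^{-h}=1/20$. An accurate model then has $\ln(1+e^{-z})\le1/10$, which forces $z>1$.

One query of type 1 therefore decides whether $q$ has an orthogonal partner in $U$. An algorithm of type 2 answers such a query by making at most $k$ deletions and then undoing its memory changes. An algorithm of type 3 re-inserts the samples instead.

Suppose that preprocessing takes $n^p\,\mathrm{poly}(d)$ time, with $p\ge1$. Given an OVH instance with $\bar n$ vectors per set, split the first set into groups of size $\bar n^{1/(2p)}$. Query every group with every vector of the second set, taking a majority over $O(\log\bar n)$ independent copies. The total time is
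$$\tilde O\big(\bar n^{3/2}+\bar n^{2-c/(2p)}\big)\,\mathrm{poly}(k),$$
which contradicts OVH. ∎
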